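# Constant-Factor Schedulability Analysis of EDF-VD for Any Number of Criticality Levels with Strictly Increasing Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-critical systems often host functions of several criticality levels on one processor, and certification requires evidence that their deadlines are met. Earliest Deadline First with Virtual Deadlines (EDF-VD) is a standard scheduler for such systems, but its demand-based tests become more pessimistic as the number of levels grows. In this paper we determine, up to a constant, how pessimistic an efficient test has to be. We consider constrained-deadline sporadic tasks on a uniprocessor, with real-valued release times, given nondecreasing virtual deadlines, and budgets that increase strictly with the level. For any number of levels, we give a polynomial-time sufficient test that accepts every task set that EDF-VD schedules on a processor 64 times slower. The corresponding factor of the existing single-mode and multi-mode tests grows at least linearly with the number of levels. We also show that some constant loss is unavoidable. Unless P = NP, no pseudo-polynomial test is exact for two levels, even at arbitrarily low utilization. For three levels, none is within a factor 1+ε of exact, for a fixed ε > 0.

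## 1. Introduction

A real-time system must deliver its results by specified deadlines. To establish this before deployment, a designer bounds the execution time of every task and applies a schedulability test. Critical functions need very conservative bounds, and reserving the processor according to those bounds leaves it mostly unused. The mixed-criticality (MC) model of Vestal [2007] therefore gives each task one budget per assurance level. When a job overruns its budget, the system enters a higher mode and abandons the least critical tasks.

In this paper we study EDF-VD [Baruah et al. 2012; 2015], which shortens the deadlines of critical tasks in the lower modes. Ekberg and Yi [2012; 2014] allowed a separate virtual deadline for every task and mode, and analyzed one mode at a time with demand bound functions (dbf). Easwaran [2013] tightened the analysis for two levels by treating both modes together. Gu and Easwaran [2017] extended this to more levels by examining two consecutive modes at a time.

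Gu and Easwaran identify two obstacles to going further. Following a whole busy interval seems to require enumerating all mode-switch instants, which is exponential in the number of levels. Even for fixed instants, no method was known for finding a worst-case execution pattern with little pessimism. Their acceptance ratios still fall as levels are added, and experiments cannot tell how much of the fall is due to the analysis. We therefore ask whether an efficient test can stay close to the true behavior of EDF-VD for any number of levels.

**Contribution:** We consider constrained deadlines, one processor, and virtual deadlines that are part of the input. A sufficient test has *loss* ρ if it accepts every task set with strictly increasing budgets that EDF-VD schedules at speed 1/ρ.

- We give a test with loss 64 for any number $M$ of levels (Theorem 4.1). Its running time is polynomial in the input size, including $M$. The single-mode and multi-mode tests have loss $\Omega(M)$ (Example 3.1).
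- We show that exact analysis of EDF-VD is strongly coNP-hard for two levels, under any fixed positive bound on utilization (Theorem 6.1).
- We show that for three levels and some fixed ε > 0, no pseudo-polynomial test has loss 1+ε unless P = NP (Theorem 6.2). Thus Theorem 4.1 is optimal up to the value of its constant.

The test is sound for equal consecutive budgets too. Its loss guarantee then applies after an arbitrarily small perturbation of the budgets. The results are theoretical: the constant is not optimized, the degree of the polynomial is very large, and we claim no gain in acceptance ratio for small $M$.

**Other Related Work:** For one level, the dbf test is exact, and it is pseudo-polynomial when utilization is bounded away from 1 [Baruah et al. 1990]. Without that bound the problem is strongly coNP-complete [Ekberg and Yi 2015], but loss 1+ε is achievable in polynomial time [Albers and Slomka 2004]. Our hardness results show that the first positive result fails at two levels and the second at three. Tests that either certify a system or refute it on a slower platform also appear in [Bonifaci et al. 2012].

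The speedup bounds of Baruah et al. [2015] compare a test with a clairvoyant scheduler, whereas loss compares it with the scheduler being tested. Agrawal and Baruah [2018] separated the price of being online from that of intractability. They proved strong NP-hardness of deciding whether *some* correct MC scheduler exists. Exact dual-criticality tests for a *given* scheduler explore a state space [Asyaban and Kargahi 2018; Picard et al. 2024], and Picard et al. suggest that this problem may be hard as well.

Section 2 gives the model and Section 3 reviews the existing tests. Section 4 presents the new test, Section 5 evaluates it in polynomial time, and Section 6 gives the lower bounds. The longer proofs are in the Appendix.

## 2. Task and Scheduling Model

### 2.1 MC Task Model

A task $\tau_i$ has a criticality level $L_i$, a minimum separation $T_i$ and a relative deadline $D_i\le T_i$. It also has budgets and virtual deadlines
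$$C_i^1\le\dots\le C_i^{L_i},\qquad D_i^1\le\dots\le D_i^{L_i}=D_i .$$
All parameters are positive integers, and we put $C_i^0=D_i^0=0$. A task set $\tau$ is *strict* if the budgets of every task increase strictly. Let
$$M=\max_i L_i,\qquad U=\max_m\sum_{i:\,L_i\ge m}C_i^m/T_i .$$

Task $\tau_i$ releases jobs at real-valued times at least $T_i$ apart. Each job requires an amount of execution in $(0,C_i^{L_i}]$. Running at speed $1/\rho$ means multiplying all budgets by $\rho$ while keeping separations and deadlines fixed. Logarithms are to base 2.

### 2.2 Mode Switch

The system starts in mode 1. In mode $m$, a job of $\tau_i$ released at time $r$ has the absolute virtual deadline $r+D_i^m$. EDF-VD preemptively runs the pending job with the earliest such deadline, and breaks ties by task index.

If a job has received $C_i^m$ units and is unfinished, the mode becomes $m+1$. Jobs of level $m$ are then dropped, and releases of tasks below the current mode are ignored. The mode returns to 1 when the processor becomes idle. The processor does not become idle if a job is released at the instant another completes.

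**Definition 2.1 (Schedulable).** A job *misses its deadline* if it is unfinished at time $r+D_i$ and has not been dropped earlier. A task set is *schedulable* if, under EDF-VD with the given virtual deadlines, no choice of releases and execution requirements causes a miss.

## 3. Background: Existing DBF Based Tests for MC Task Systems

Let $S_m$ be the instant of the switch to mode $m$. The single-mode test [Ekberg and Yi 2014] checks mode $m$ on intervals that start at $S_m$. The multi-mode test [Gu and Easwaran 2017] uses intervals that start at $S_{m-1}$.

Both tests let every task carry an unfinished job into the interval. That job is restricted only by its own virtual deadline in the preceding mode. If this deadline lies one full budget of the preceding mode after the start of the interval, the job is assumed not to have run at all.

**Example 3.1.** Let $M>30$. Take 14 tasks with $L_i=M$, $C_i^m=M+m$ and $T_i=D_i=M(M-2)$. With $D_i^m=D_i$ for all $m$, EDF-VD is plain EDF, and it schedules the set at speed $28/(M-2)$.

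Now fix any virtual deadlines. For each task, the differences $D_i^m-D_i^{m-2}$ over $3\le m\le M$ sum to at most $2D_i$. Hence for some $m$, at least seven tasks have $D_i^m-D_i^{m-2}\le4M$.

The single-mode test charges each of these tasks its full budget $C_i^m>M$ in an interval of length $6M$. The multi-mode test does the same in an interval of length $6M+1$ with $S_m=S_{m-1}+1$. Both conditions therefore fail for mode $m$, however the virtual deadlines are tuned.

## 4. All-Mode Test for MC Task Systems

We separate the run-up to a deadline miss into two stages. In the first, jobs with short deadlines keep the processor busy while other jobs wait. In the second, the waiting jobs run in an order that lets them overrun before they are dropped.

The test guesses three things: the task $\tau_j$ that misses, the mode $a\le L_j$ in which the second stage begins, and the length $y$ of that stage. The length $y$ is a power of two. All definitions below refer to a fixed triple $(j,a,y)$, and $y_s=2^sy$.

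### 4.1 Characterizing How Long a Job Can Wait

The work available in modes $m',\dots,m''$ from relative deadlines at most $z$, counting one job per task, is
$$\Phi(m',m'',z)=\sum_i\max\{C_i^m:\ m'\le m\le\min(m'',L_i),\ D_i^m\le z\}.$$
An empty maximum is 0.

We build a *ladder* of modes backward in time. Put $a_0=a$. For $s=1,2,\dots$, let $a_s$ be the largest mode in $[1,a_{s-1}]$ with
$$\Phi(a_s,a_{s-1},y_s)\ge y_s/9. \tag{1}$$
Stop when no such mode exists. Let $h\ge0$ be the last index defined, and put $a_{h+1}=0$. Informally, a job can be kept waiting from $y_s$ time units before the miss only if the mode is then at most $a_s$.

A task $\tau_k$ is *queued* if some mode $m\in[a,\min(L_k,L_j)]$ satisfies
$$D_k^m-D_k^{a_s}\le y_s\qquad(1\le s\le h+1). \tag{2}$$
Its *cap* $\ell_k$ is the largest such mode.

### 4.2 Formulating the Demand of Queued Tasks

For the second stage we do not record when each mode ends. We record how far EDF has advanced through the deadlines when it ends. A job survives the mode only if its own deadline has not been passed.

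A *profile* is a nondecreasing real function $E$ on $\{a,\dots,L_j\}$. Its *height* is $E(L_j)-E(a)$. For a queued task, let $m_k(E)$ be the largest maximizer of $E(m)-D_k^m$ over $a\le m\le\ell_k$. The *demand* of the profile is
$$\operatorname{dem}(E)=\sum_{k\text{ queued}}C_k^{m_k(E)} .$$

### 4.3 The Test

**Algorithm 1: AllModeTest($\tau$)**

1. If $U>1/64$, reject.
2. For every task $\tau_j$, mode $a\le L_j$, and $y\in\{1,2,4,\dots\}$ with $y\le4\sum_iC_i^{L_i}$:
   - Compute the ladder and the caps. Skip the triple unless $\tau_j$ is queued with $\ell_j=L_j$.
   - Compute a profile $E$ by Lemma 5.1 with $\Delta=2y$.
   - If $\operatorname{dem}(E)\ge3y/16$, reject.
3. Accept.

**Theorem 4.1.** *On task sets as defined in Section 2, with any number of levels, Algorithm 1 runs in polynomial time and has the following properties.*

*(a) If it accepts, then $\tau$ is schedulable.*

*(b) If it rejects, then $\tau$ is unschedulable whenever its budgets are replaced by real numbers $\hat C_i^m\ge64C_i^m$ that increase strictly with $m$.*

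*In particular, it accepts every strict task set that is schedulable at speed $1/64$.*

The proof uses two lemmas, which are proved in Appendices A.1 and A.2.

**Lemma 4.2 (From a miss to a profile).** *Suppose that $U\le1/64$ and $\tau$ is unschedulable. Then for some triple that Algorithm 1 does not skip, there is a profile of height at most $2y$ and demand at least $y/4$.*

**Lemma 4.3 (From a profile to a miss).** *Suppose that for some triple that Algorithm 1 does not skip, there is a profile of height at most $4y$ and demand at least $3y/16$. Then, for any budgets $\hat C$ as in Theorem 4.1(b), a miss can be caused with at most one job per task.*

*Proof of Theorem 4.1.* There are polynomially many triples. By (1), a ladder has $O(1+\log\sum_iC_i^{L_i})$ steps. Lemma 5.1 then gives the running time.

For (a), let $\tau$ be unschedulable with $U\le1/64$. On the triple from Lemma 4.2, Lemma 5.1 returns a profile with demand at least $\frac34\cdot\frac y4$. So the algorithm rejects.

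For (b), a rejection in Step 2 is covered by Lemma 4.3. After a rejection in Step 1, some mode $m$ has $\sum_{L_i\ge m}\hat C_i^m/T_i>1$. Release these tasks periodically with requirements $\hat C_i^m$. The mode never exceeds $m$, so no job is dropped, and the overload causes a miss. ∎

## 5. Computing the Demand in Polynomial Time

**Lemma 5.1.** *Given $(j,a,y)$ and an integer $\Delta>0$, one can compute in polynomial time a profile of height at most $2\Delta$ whose demand is at least $3/4$ of the demand of every profile of height at most $\Delta$.*

In this section and in Appendix A.3 we renumber the modes $a,\dots,L_j$ as $1,\dots,M$, again with $C_k^0=0$. We split the demand according to the mode in which each budget increment occurs:
$$\operatorname{dem}(E)=\sum_{u=1}^M g_u(E),\qquad g_u(E)=\sum_{k:\,m_k(E)\ge u}(C_k^u-C_k^{u-1}).$$

We say that $F$ *dominates* $E$ *at* $u$ if
$$F(m')-F(m)\ge E(m')-E(m)\qquad\text{whenever } m<u\le m'.$$
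The condition $m_k(E)\ge u$ means that some $m'\in[u,\ell_k]$ satisfies $E(m')-E(m)\ge D_k^{m'}-D_k^m$ for all $m<u$. Hence domination at $u$ implies $g_u(F)\ge g_u(E)$.

To evaluate $g_u$, it is therefore enough to know the profile accurately near $u$ and coarsely far from $u$. Coarsely rounded profiles are a familiar device in quasi-polynomial algorithms (e.g., [Bansal et al. 2006]). We obtain polynomial time by showing that $O(\log M)$ bits suffice at the modes that carry most of the demand.

Let $N$ be the least power of two with $N\ge80M$, and let $\delta=2\Delta/N$. A *staircase* is a nondecreasing map $F:\{1,\dots,M\}\to\{0,\dots,N\}$. Its *data points* are its values and the modes $m\ge2$ with $F(m)>F(m-1)$. It is *$k$-simple* if at most $k$ dyadic intervals $[v2^e,(v+1)2^e]\subseteq[0,N]$ contain a data point in their interior.

A *chain* is a sequence $(u_1,F_1),\dots,(u_r,F_r)$ of modes and staircases with $u_1<\dots<u_r$ and $F_1\le\dots\le F_r$ pointwise. Its *weight* is $\sum_l g_{u_l}(\delta F_l)$.

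**Lemma 5.2.** *There is an absolute constant $\kappa$ such that, for every profile $E$ of height at most $\Delta$, some chain of $(\kappa\log N)$-simple staircases has weight at least $\frac34\operatorname{dem}(E)$.*

The proof is in Appendix A.3.

*Proof of Lemma 5.1.* The dyadic intervals that contain a data point in their interior form a rooted binary tree. Every data point other than $0$ and $N$ is the midpoint of one of them. There are at most $4^k$ such trees with at most $k$ nodes.

A tree allows at most $k+1$ steps and $k+2$ values, and hence at most $\binom{2k+2}{k+1}\le4^{k+1}$ staircases. So the $(\kappa\log N)$-simple staircases can be listed in polynomial time. A maximum-weight chain of them is a longest path in an acyclic graph of polynomial size, and we compute one.

Define $G(m)=F_l(m)$, where $l$ is the last index with $u_l\le m$. Put $G(m)=0$ for $m<u_1$. Then $G$ is a staircase. Moreover, $G(m)\ge F_l(m)$ for $m\ge u_l$, and $G(m)\le F_l(m)$ for $m<u_l$. Thus $\delta G$ dominates $\delta F_l$ at $u_l$ for every $l$. Its demand is at least the weight of the chain, and its height is at most $\delta N=2\Delta$. Lemma 5.2 completes the proof. ∎

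*Discussion:* For small $M$, a direct search can replace Lemma 5.1. Rounding every increment of a profile up to a multiple of $\Delta/M$ does not reduce its demand, and keeps its height at most $2\Delta$. For five levels this leaves 1001 candidates per triple, whatever the task parameters are.

## 6. Limits of Efficient Tests

The next two theorems show that a more careful demand bound function cannot remove all pessimism. They are proved in Appendices A.4 and A.5.

**Theorem 6.1.** *For every fixed $c\in(0,1)$, deciding schedulability with given virtual deadlines is strongly coNP-hard for strict two-level task sets with $U\le c$.*

**Theorem 6.2.** *There are constants $\varepsilon>0$ and $c<1$ for which the following is NP-hard. Given a strict three-level task set with virtual deadlines, polynomially bounded parameters and $U\le c$, distinguish between two cases:*

- *the set is unschedulable at speed 1;*
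- *the set is schedulable at every speed in $[1/(1+\varepsilon),1]$.*

A pseudo-polynomial sufficient test with loss at most $1+\varepsilon$ would separate these cases in polynomial time.

## 7. Conclusions

We showed that the pessimism of EDF-VD analysis need not grow with the number of criticality levels. For constrained deadlines, strictly increasing budgets and given virtual deadlines, a polynomial-time test has loss 64. With three or more levels, a loss bounded away from 1 is unavoidable unless P = NP.

The best constant remains open, as does the existence of an approximation scheme for two levels. We have not determined the achievable loss for equal budgets without perturbation, or for arbitrary deadlines. Choosing virtual deadlines with a comparable guarantee is another direction for future work.

## A. Appendix

### A.1 Proof of Lemma 4.2

Let the first miss occur at time 0, for a job $J$ of $\tau_j$. Call a pending job *urgent* if its current absolute virtual deadline is at most 0. Let $[-Z,0)$ be the longest interval throughout which some job is urgent. Job $J$ shows that $Z\ge D_j\ge1$.

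In this interval only urgent jobs run, and the mode never decreases. A job's virtual deadline only grows, so an urgent job has been urgent since its release. Hence a job of $\tau_i$ that runs in mode $m$ in this interval has its release time in $[-Z,-D_i^m]$.

**Choice of $y$ and $a$.** Call a power of two $z\in[1,Z]$ *heavy* if the jobs released by time $-z$ receive at least $z/4$ units in $[-z,0)$. The number 1 is heavy, since all relative virtual deadlines are at least 1. Let $y$ be the largest heavy number, and let $a$ be the mode at time $-y$. Let $h^*$ be the largest $s$ with $y_s\le Z$.

**The ladder.** Fix $1\le s\le h^*$ and let $I=(-y_s,-y_{s-1})$. This interval has length $y_s/2$, and $y_s$ is not heavy. So the jobs released in $I$ receive more than $y_s/4$ units in $I$.

Let $t_s$ be the first time at which one of these jobs runs, and let $a_s^*$ be the mode at $t_s$. Put $a_0^*=a$. Within $I$, these jobs run only in modes $m\in[a_s^*,a_{s-1}^*]$ with $D_i^m\le y_s$.

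Consider the jobs of one task $\tau_i$ that are released in $I$ and run in $I$, with release times $r_1<\dots<r_q$. Each of the last two receives in $I$ at most the term of $\tau_i$ in $\Phi(a_s^*,a_{s-1}^*,y_s)$.

For $l\le q-2$, job $l$ has finished by $r_{l+1}$. On $[r_{l+1},r_{l+1}+T_i)\subseteq I$, the mode $m(t)$ is at most $L_i$ and at least the mode in which job $l$ finished. So job $l$ receives at most the integral of $C_i^{m(t)}/T_i$ over this subinterval. These subintervals are disjoint for different $l$. Summing over all tasks gives
$$y_s/4\le Uy_s/2+2\Phi(a_s^*,a_{s-1}^*,y_s).$$
Therefore $\Phi(a_s^*,a_{s-1}^*,y_s)\ge31y_s/256>y_s/9$. Since $\Phi$ is nondecreasing in its second argument, induction gives $h\ge h^*$ and $a_s\ge a_s^*$ for all $s\le h^*$.

**The queue.** Call a job *old* if it is released by time $-y$ and runs in $[-y,0)$. A task has at most one old job, because deadlines are constrained and none is missed before 0. If $\tau_k$ has an old job, let $r_k$ be its release time and $\mu_k$ the last mode in which it runs before 0. Then $a\le\mu_k\le\min(L_k,L_j)$. Since $y$ is heavy, $\sum_kC_k^{\mu_k}\ge y/4$. In particular, $y$ lies in the range searched by Algorithm 1.

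We claim that
$$r_k+D_k^{a_s}\ge-y_s\qquad(1\le s\le h+1). \tag{3}$$
For $s>h^*$ this follows from $r_k\ge-Z>-y_s$. For $s\le h^*$ it is immediate if $r_k>t_s$. Otherwise the job is pending at $t_s$, when a job released after $-y_s$ is running. Then $r_k+D_k^{a_s^*}\ge-y_s$, and (3) follows from $a_s\ge a_s^*$.

Together with $r_k+D_k^{\mu_k}\le0$, inequality (3) gives (2) for $m=\mu_k$. So $\tau_k$ is queued and $\ell_k\ge\mu_k$. The argument for (3) also applies to $J$, which is released at $-D_j$. It gives $\ell_j=L_j$, so the triple is not skipped.

**The profile.** Define
$$E(m)=\max\big(\{-2y\}\cup\{r_i+D_i^{\mu_i}:\ \tau_i\text{ has an old job},\ \mu_i\le m\}\big).$$
This is a profile with values in $[-2y,0]$.

Let $\tau_k$ have an old job, and let $a\le m<\mu_k$. By (3) with $s=1$, we have $r_k+D_k^m\ge-2y$. If $\mu_i\le m$, then the old job of $\tau_k$ is pending when the old job of $\tau_i$ last runs. Hence $r_k+D_k^m\ge r_k+D_k^{\mu_i}\ge r_i+D_i^{\mu_i}$. It follows that
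$$E(m)-D_k^m\le r_k\le E(\mu_k)-D_k^{\mu_k}.$$
So $m_k(E)\ge\mu_k$, and $\operatorname{dem}(E)\ge y/4$. ∎

### A.2 Proof of Lemma 4.3

Let $E$ be the given profile. Put $b=L_j$ and $X=6.1y$.

**The jobs.** Queued tasks have *rank* 0. For these tasks put $m_k=m_k(E)$, except that $m_j=b$.

Any other task that contributes to (1) for some $s\in[1,h]$ is a *blocker*. Its rank is the least such $s$. Its mode $m_i$ is the largest mode admitted in its term of $\Phi(a_s,a_{s-1},y_s)$.

Each ranked task releases one job, which requires $\hat C_i^{m_i}$ units. List the jobs by decreasing rank, within a rank by nondecreasing $m_i$, and with $j$ last. Then $m_i$ is nondecreasing along the whole list.

Let $B_s$ be the total requirement of the jobs of rank at most $s$. Then $B_0\ge64\operatorname{dem}(E)\ge12y$. A task that contributes to step $s$ of the ladder either has rank $s$, or has smaller rank and $m_i\ge a_{s-1}$. Hence $B_s\ge64y_s/9$ for $1\le s\le h$. Since $12>10.1$ and $64/9>7.05$, we obtain
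$$B_{s-1}>2y_s+X\qquad(1\le s\le h+1). \tag{4}$$

**The releases.** Let $\eta=y/(10M)$ and define
$$\hat E(m)=E(m)-E(b)+D_j^m-D_j-\eta(b-m+1)\qquad(a\le m\le b).$$
By (2), $D_j-D_j^a\le2y$. So $-X\le\hat E(m)\le-\eta$. Also, $\hat E-E$ is strictly increasing.

The *planned release* of a queued job is $r_k=\hat E(m_k)-D_k^{m_k}$, except that $r_j=-D_j-\eta/2$. Every queued task satisfies
$$r_k+D_k^m>\hat E(m)\qquad(a\le m<m_k). \tag{5}$$
For $k\ne j$ this follows from the definition of $m_k(E)$, and for $k=j$ from the definition of $\hat E$. By (2), every queued task also satisfies
$$r_k+D_k^{a_s}\ge-X-y_s\qquad(1\le s\le h+1). \tag{6}$$
Taking $s=h+1$ in (4) and (6) gives $r_k>-B_h$.

The *turn* of the first job comes at time $-B_h$. The turn of any other job comes when all earlier jobs in the list have completed. We release a blocker at its turn. We release a queued job at its turn or at its planned release, whichever is earlier. Suppose, for a contradiction, that no deadline is missed.

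**First stage.** We show by induction that the blockers run one after another without interruption. Consider a blocker $\tau_i$ whose predecessor has rank $s$, with $s=h+1$ if it has no predecessor.

The blocker is released no later than $-B_{s-1}$, in a mode between $a_s$ and $m_i$. While it runs, the mode stays in $[a_s,m_i]$, and $m_i\le a$. Its absolute virtual deadline is at most $-B_{s-1}+y_s$, which is less than $-X-y_s$ by (4). By (6), it has priority over every pending queued job. So it runs to completion, and no queued job is dropped.

**Second stage.** From now on, let $k$ denote the first job in the list that has not completed. We claim that the mode is always at most $m_k$. This holds at the start of the stage, and it is preserved when $k$ advances. While it holds, no job is dropped or ignored, and job $k$ is pending.

Suppose that a job $l$ causes a switch out of mode $m_k$. Then $m_l>m_k$. So $l$ comes after $k$ in the list, $k\ne j$, and $l$ was released at $r_l$. Because the budgets increase strictly, job $l$ ran in mode $m_k$ just before the switch. By (5), its virtual deadline was then later than $\hat E(m_k)$. But job $k$ was released by $r_k$, so its virtual deadline was at most $\hat E(m_k)$. This contradicts the EDF rule and proves the claim.

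The processor is therefore busy from $-B_h$ until all jobs have completed, which happens at time 0.

Job $j$ completes in mode $b$. Suppose that another job is still incomplete at that moment. The first such job $k$ has $m_k=b$, so its virtual deadline is at most $\hat E(b)=-\eta$. Job $j$ was released at $r_j$, so its virtual deadline is $-\eta/2$, and it could not have been running.

Thus $j$ completes last, at time 0. Its deadline is at most $r_j+D_j<0$, a contradiction. ∎

### A.3 Proof of Lemma 5.2

Let $\nu_u=g_u(E)$ and $\nu=\operatorname{dem}(E)$. We may assume $\nu>0$. Put $E(0)=E(1)$ and define
$$n_u=9+\left\lceil\frac{3(E(u)-E(u-1))}{2\delta}+\frac{N\nu_u}{8\nu}\right\rceil,\qquad G(m)=\sum_{u\le m}n_u .$$
Then $G(M)\le10M+3N/4+N/8\le N$.

For every integer $i$, let $p_i$ be the least mode $m$ with $G(m)\ge i$, or $M+1$ if there is none. Thus, for each mode $m$, we have $p_i\le m$ if and only if $i\le G(m)$. We call the integers $1,\dots,G(M)$ *tokens*. Exactly $n_u$ tokens have $p_i=u$.

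**One staircase per token.** For integers $0\le c\le\log N$ and $t$, the interval $[t2^c,(t+2)2^c]$ is a *cell* of scale $c$. Its *marker* $q$ is the integer in $[p_{t2^c},p_{(t+2)2^c}]$ that is divisible by the highest power of two. For every mode $m$,
$$q\le m\ \Rightarrow\ t2^c\le G(m),\qquad q>m\ \Rightarrow\ (t+2)2^c>G(m). \tag{7}$$
The cell is *near* token $i$ if $|t-\lfloor i/2^c\rfloor|\le18$. Define $F_i$ as follows.

- For $m\ge p_i$, let $F_i(m)$ be the maximum of $i$ and the left ends of the cells near $i$ with $q\le m$.
- For $m<p_i$, let $F_i(m)$ be the minimum of $i$ and the right ends of the cells near $i$ with $q>m$.

By (7), we have $i\le F_i(m)\le G(m)$ in the first case and $G(m)<F_i(m)\le i$ in the second. So $F_i$ is a staircase.

**Domination.** Fix a mode $m$ and let $d=|G(m)-i|$. Take the least $c\ge0$ with $d\le18\cdot2^c$. Then $3\cdot2^c\le3+d/3$.

If $m\ge p_i$, the cell with $t=\lfloor G(m)/2^c\rfloor-2$ is near $i$, and it has $q\le m$ by (7). If $m<p_i$, the cell with $t=\lfloor G(m)/2^c\rfloor+1$ is near $i$, and it has $q>m$. In both cases $|F_i(m)-G(m)|\le3+d/3$.

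For $m<p_i\le m'$ we have $G(m)<i\le G(m')$. Hence
$$F_i(m')-F_i(m)\ge\tfrac23\big(G(m')-G(m)\big)-6\ge\big(E(m')-E(m)\big)/\delta .$$
So $\delta F_i$ dominates $E$ at $p_i$.

**Order.** We show that $p_i<p_{i'}$ implies $F_i\le F_{i'}$. There are three cases.

- If $p_i\le m<p_{i'}$, then $F_i(m)\le G(m)<F_{i'}(m)$.
- If $m\ge p_{i'}$, then $F_{i'}(m)\ge i'$. Every cell near $i$ whose left end exceeds $i'$ is also near $i'$.
- If $m<p_i$, then $F_i(m)\le i$. Every cell near $i'$ whose right end is below $i$ is also near $i$.

**Simplicity.** Put $w(i,r)=\log(1+p_{i+r}-p_i)$ and
$$\sigma(i)=\sum_{c=0}^{\log N}\ \sum_{v=-18}^{18}\Big(w(i-2^{c+5},2^{c+6})-w(i+v2^c,2^c)\Big).$$
Every summand is nonnegative for every integer $i$. We claim that $F_i$ is $(\sigma(i)+O(\log N))$-simple. Note that only $O(\log N)$ cells are near $i$.

The staircase jumps only at $p_i$ and at markers of near cells. Consider the near cell with $t=\lfloor i/2^c\rfloor+v$. It contains $[i+v2^c,i+(v+1)2^c]$, and it lies in $[i-2^{c+5},i+2^{c+5}]$. Put $\lambda=2^{w(i+v2^c,2^c)}$ and $\Lambda=2^{w(i-2^{c+5},2^{c+6})}$.

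The marker is within distance $\Lambda$ of $p_i$. It is chosen among at least $\lambda$ consecutive integers, so it is divisible by a power of two greater than $\lambda/2$. A dyadic interval with the marker in its interior therefore has length greater than $\lambda$. At most $1+\log(\Lambda/\lambda)$ such intervals are shorter than $\Lambda$.

Every remaining such interval has an interior point within its own length of $p_i$. So does every dyadic interval with $p_i$ in its interior. Over all markers together, there are at most three intervals of this kind per length. The jumps thus account for at most $\sigma(i)+O(\log N)$ intervals.

Each value of $F_i$ is $i$ or an end of a near cell. An end of a near cell of scale $c$ is a multiple of $2^c$ within distance $2^{c+5}$ of $i$. The same count, centered at $i$, gives $O(\log N)$ intervals for the values. This proves the claim.

**Averaging.** Let $W(r)=\sum_{i\in\mathbb Z}w(i,r)$. At most $N+r$ terms are nonzero, so $W(r)\le(N+r)\log N$. The sum over scales now telescopes:
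$$\sum_{i\in\mathbb Z}\sigma(i)=37\sum_{c=0}^{\log N}\big(W(2^{c+6})-W(2^c)\big)\le37\cdot6\cdot65\,N\log N .$$
By Markov's inequality, for a suitable absolute constant $\kappa$, all but at most $N/32$ tokens have a $(\kappa\log N)$-simple staircase. Call these tokens *good*.

Mode $u$ has at least $N\nu_u/(8\nu)$ tokens. So the values $\nu_u$ of the modes without a good token sum to at most $\nu/4$. Choose one good token $i$ from each other mode. The pairs $(p_i,F_i)$ form a chain, and by domination its weight is at least $3\nu/4$. ∎

### A.4 Proof of Theorem 6.1

We reduce from numerical matching with target sums. The input consists of positive integers $\alpha_i,\beta_i,\gamma_i$ for $1\le i<n$, with $\sum\alpha_i+\sum\beta_i=\sum\gamma_i$. The question is whether they can be grouped into triples with $\alpha+\beta=\gamma$. The problem is strongly NP-complete even when all the numbers are distinct [Hulett et al. 2008].

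Let $R$ be one more than the largest number, and let $\Lambda=\lceil(2n+5)/c\rceil$ and $X=5R\Lambda$. The $2n$ *slots* are the integers $0$, $\Lambda\alpha_i$, $\Lambda(4R+\gamma_i)$ and $X$. Put $P_i=\Lambda(4R+\beta_i)$ for $i<n$, and $P_n=X$.

The instance is solvable if and only if the slots can be split into $n$ pairs with the $i$-th pair at distance at least $P_i$. Indeed, each such pair joins one of the $n$ lower slots to one of the $n$ upper slots. The distances then sum to $\sum P_i$, so every inequality is an equality.

**The task set.** Let $\mathcal O$ be the set of integers in $[0,X]$ that are not slots. Define
$$e=X+2,\qquad s=10e^2,\qquad d=2ns,\qquad V_t=d+1+(X-t)(s+1),$$
$$W=2ns+|\mathcal O|(s+3),\qquad H=V_0+W+Xs .$$

| Task | Level | Budgets | Virtual deadlines |
|---|---|---|---|
| low task $i$, for $1\le i\le n$ | 1 | $s$ | $d$ |
| $\tau_t$, for $t\in\mathcal O$ | 2 | $s+1,\ s+3$ | $V_t,\ V_0+W$ |
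| $\tau_0$ | 2 | $1,\ H+1-W$ | $V_0,\ H$ |

Low task $i$ has separation $P_is$. The other tasks have separation $\lceil2(H+2)/c\rceil$. The set is strict, it has $U\le c$, and its parameters are polynomially bounded.

**A pairing causes a miss.** Release $\tau_0$ at time 0 and each $\tau_t$ at time $ts$. Release low task $i$ at time $xs$ for both slots $x$ of its pair. Every job requires its largest budget.

In mode 1, the absolute virtual deadline of $\tau_t$ is $Xs+d+1+X-t$. This decreases with $t$ and is later than the deadline of every low job. So $[ts,(t+1)s)$ is used by a low job if $t$ is a slot, and by $\tau_t$ otherwise. Afterward $\tau_{X-1}$ overruns. In mode 2, $\tau_0$ has the latest deadline. It completes at time $H+1$ and misses.

**A miss yields a pairing.** Let the busy period containing the first miss start at time 0. The mode-1 budgets released before time $1.6Xs$ total at most $(X+1)s+X<1.6Xs$. So mode 1 ends by time $(X+1)s+X$, and each low task has at most two jobs in the busy period. The work released before time $H+2$ is then at most $H+1$. So the busy period has length at most $H+1$, and each level-2 task has at most one job in it.

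A low job cannot miss. If one did, we could take the interval of urgent jobs before the miss, as in Appendix A.1. Its length $z\ge d$ would satisfy
$$z<2ns+(s+1)\,|\{t<X:V_t\le z\}|\le d+(z-d),$$
which is impossible.

If some $\tau_t$ with $t\in\mathcal O$ misses, then its window is longer than $W+1$. So $\tau_0$ runs in mode 2 within that window, and its deadline is no later. Whichever job misses, the busy period therefore contains the whole window of $\tau_0$.

It follows that $\tau_0$ is released by time 1, and that at most one unit of the possible work $H+1$ is absent. In particular, all jobs are present, and no level-2 job completes in mode 1.

Let $f$ be the time at which the second job of low task $n$ last runs. Then $[0,f)$ lies in mode 1, and
$$(X+1)s-1\le f\le(X+1)s+X .$$
Before $f$, task $\tau_0$ receives at most 1 unit, and each of the other $X+1$ jobs receives at most $s+1$. So each of these other jobs receives at least $s-e$ units before $f$.

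Let $r_t$ be the release time of $\tau_t$ for $t\in\mathcal O$. This job is pending just before $f$, so $r_t+V_t\ge Xs+d$. It also runs while $\tau_0$ is pending, so $r_t+V_t\le1+V_0$. Together these give $|r_t-ts|\le e$.

For $t<t'$, job $\tau_{t'}$ runs while $\tau_t$ is pending, so it has higher priority in mode 1. Hence $\tau_t$ does not run in $[r_{t'},f)$. The times $r_t$ cut $[0,f)$ into pieces, and $\tau_t$ receives at least $s-e$ units in the piece that it opens.

Each slot $x$ has a piece $[r_{x-1},r_{x+1})$, where we put $r_{-1}=0$ and $r_{X+1}=f$. Low jobs receive at most $s+3e$ units in such a piece. They receive at most $3e$ units in each other piece, and so at most $3e^2$ in all other pieces together.

A low job that runs in the piece of slot $x$ is released in $[(x-2n-2)s,(x+2)s]$. Slots are at least $2n+5$ apart. So each low job runs in exactly one slot piece, where it receives at least $s-e-3e^2$ units. Two low jobs cannot share a slot piece, because $2(s-e-3e^2)>s+3e$.

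The $2n$ low jobs thus correspond bijectively to the slots. The slots $x,x'$ of the first and second jobs of low task $i$ satisfy $x'-x\ge P_i-(2n+4)$. Since $x$, $x'$ and $P_i$ are multiples of $\Lambda$, we get $x'-x\ge P_i$. ∎

### A.5 Proof of Theorem 6.2

We use the following result of Berman and Karpinski [1999]. For some constant $\gamma>0$, given a cubic graph with $q$ edges and an integer $0\le u\le q$, it is NP-hard to distinguish between two cases:

- (yes) some bipartition leaves at most $u$ edges uncut;
- (no) every bipartition leaves at least $u+\gamma q$ edges uncut.

**A covering problem.** Take two copies of $[0,3q]$, called lines 1 and 2. Divide each line into an interval of length 3 for every vertex and a *spare* unit cell for every edge. The interval of a vertex consists of one unit cell for each incident edge.

An *item* $k$ has a length $\lambda_k$ and one interval of that length on each line. Its right end on line $g$ is $x_k^g$. There are two kinds of items.

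- Each vertex is an item, with its own two intervals.
- For each edge $e$, endpoint $v$ of $e$, and line $g$, there is a unit item $(e,v,g)$. On line $g$ it occupies the cell of $e$ within the interval of $v$. On the other line it occupies the spare cell of $e$.

There are fewer than $5q$ items, and their total length is $6q$.

Assigning each item to a line induces a bipartition of the vertices. If both endpoints of $e$ are on line $g$, the two items $(e,\cdot,g)$ add at most 1 to the covered length. So in the no case, every assignment covers a total length of at most $6q-u-\gamma q$.

In the yes case, place the vertex items according to the bipartition. For each $e$ and $g$, put one of the items $(e,\cdot,g)$ on the spare cell. With the right choice, the other fits on line $g$ unless both endpoints are there. This gives disjoint nonempty sets of items $K_1,K_2$ of total length at least $6q-u$, where the intervals of $K_g$ on line $g$ do not overlap.

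**The task set.** Let $R$ be a sufficiently large integer constant. By taking disjoint copies of the graph, we may assume $q\ge R$. The constants hidden in $O(\cdot)$ below do not depend on $R$. Define
$$\theta_m=R^{m-3},\qquad P=4R^3,\qquad s=4R^6,\qquad \varepsilon=1/(2R^3),$$
$$A=20qs,\qquad H=4A,\qquad Y=(12q-u)s-7qs/R .$$

| Task | Level | Budgets | Virtual deadlines |
|---|---|---|---|
| background task 1 | 1 | $(\theta_2-\theta_1)P$ | $P$ |
| background task 2 | 2 | $(1-\theta_2)P,\ (1-\theta_2)P+1$ | $P,\ P$ |
| item $k$ | 3 | $C_k^m=\lambda_ks\theta_m$ | $A+sx_k^1,\ 2A+sx_k^2,\ 3A$ |
| $\tau_0$ | 3 | $1,\ 2,\ H-Y+1$ | $H,\ H,\ H$ |

The background tasks have separation $P$, and the others have separation $4R^2H$. The set is strict, it has $U\le1-1/(2R^2)$, and its parameters are polynomially bounded.

**A general bound.** Fix any speed in $[1/(1+\varepsilon),1]$. Consider a busy period that starts at time 0, cut off at the first miss or at time $2H$, whichever is earlier. Every non-background task has at most one job in it.

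For $g\in\{1,2\}$, consider the background tasks present in mode $g$. At this speed, their largest budgets total at most
$$(1-\theta_g)P+4\le\big(1-\theta_g(1-1/R)\big)P .$$
At most $t/P+2$ jobs of each background task run in an interval of length $t$.

Define the *cost* of $w$ units of non-background execution in mode $m$ to be $w/\theta_m$. If a subinterval of length $t$ lies in one mode and contains cost $z$, then the bounds above give
$$t\le(1+2/R)(z+2PR^2). \tag{8}$$

An item has cost at most $(1+\varepsilon)\lambda_ks$ in each mode. Task $\tau_0$ has cost $O(R^2)$ in modes 1 and 2. So, apart from the execution of $\tau_0$ in mode 3, the busy period lasts less than $19qs<A-P$. Background jobs therefore always have priority over all other jobs. Their utilization is below 1, so they never miss.

**The yes case, at speed 1.** Release $\tau_0$ at time 0, requiring its largest budget. Release the background tasks periodically from time 0, requiring their first budgets. In mode $g$ they leave exactly the last $\theta_gP$ units of each period free. An item in $K_g$ requires $C_k^{g+1}$ units.

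Starting at time 0, release the items of $K_1$ in order of decreasing right end. Release each item when its predecessor $k$ has received $C_k^1-1$ units. This happens less than $\lambda_ks$ time units after the release of $k$, while the relative virtual deadline drops by at least $\lambda_ks$. So each item preempts its predecessor.

The last item overruns, and then all items of $K_1$ complete in mode 2. At that moment, repeat the construction in mode 2 with $K_2$ and line 2. At the switch to mode 3, release all remaining items with requirements $C_k^3$.

All items are released before time $A$, so they have priority over $\tau_0$. An item in $K_1\cup K_2$ has total cost at least $(2-1/R)\lambda_ks-R^2$. Every other item has cost $\lambda_ks$. Each of modes 1 and 2 lasts at least its cost minus $P$. Hence $\tau_0$ does not start before
$$(12q-u)s-6qs/R-5qR^2-2P\ge Y,$$
and it misses its deadline.

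**The no case, at any speed in the range.** Suppose that a miss occurs, and take the busy period of the first miss. By the general bound, that miss occurs before time $2H$. If an item misses, its window of length $3A$ contains execution of $\tau_0$ in mode 3, so the deadline of $\tau_0$ is no later. In every case the busy period has length at least $H$, and so it reaches mode 3. We now show that it is shorter than $H$.

For $g\in\{1,2\}$, call an item a *survivor* of mode $g$ if it is pending at the switch to mode $g+1$. Cut mode $g$ at every release of a survivor that has priority over all survivors released before it. Let $k_1,\dots,k_r$ be the items released at these cuts. At most one survivor runs before the first cut. The only survivor that can run in the piece opened by $k_i$ is $k_i$ itself.

For $i<r$, that piece has length at most $s(x_{k_i}^g-x_{k_{i+1}}^g)$, because $k_{i+1}$ has priority over $k_i$. Let $z_i$ be the cost, within the piece, of $\tau_0$ and of the items that complete in mode $g$. Combining this length bound with (8), the piece has length at most
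$$\big(1+O(1/R)\big)\Big(s\min\{\lambda_{k_i},\,x_{k_i}^g-x_{k_{i+1}}^g\}+z_i\Big)+O(PR^2).$$
The first and last pieces of the mode satisfy the same bound with 3 in place of the minimum.

The minima sum to at most the length covered by $k_1,\dots,k_r$ on line $g$. The two lists for $g=1,2$ are disjoint, since their items are released in different modes. So all the minima together total at most $6q-u-\gamma q$.

The terms $z_i$ and the execution in mode 3 count each item in only one mode. Items therefore contribute at most $(1+\varepsilon)6qs$ to them. Finally, $\tau_0$ runs for at most $(1+\varepsilon)(H-Y+1)$ units. The busy period thus has length at most
$$\big(1+O(1/R)\big)(12q-u-\gamma q+12)s+O(qPR^2)+(1+\varepsilon)(H-Y+1).$$
This is at most $H-\gamma qs+O(qs/R)$, which is less than $H$ for sufficiently large $R$. This contradiction completes the proof. ∎

## References

K. Agrawal and S. Baruah. 2018. Intractability issues in mixed-criticality scheduling. In *ECRTS*.

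K. Albers and F. Slomka. 2004. An event stream driven approximation for the analysis of real-time systems. In *ECRTS*.

S. Asyaban and M. Kargahi. 2018. An exact schedulability test for fixed-priority preemptive mixed-criticality real-time systems. *Real-Time Systems* 54.

N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. 2006. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*.

S. Baruah, A. Mok, and L. Rosier. 1990. Preemptively scheduling hard-real-time sporadic tasks on one processor. In *RTSS*.

S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie. 2012. The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems. In *ECRTS*.

S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie. 2015. Preemptive uniprocessor scheduling of mixed-criticality sporadic task systems. *Journal of the ACM* 62.

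P. Berman and M. Karpinski. 1999. On some tighter inapproximability results. In *ICALP*.

V. Bonifaci, A. Marchetti-Spaccamela, and S. Stiller. 2012. A constant-approximate feasibility test for multiprocessor real-time scheduling. *Algorithmica* 62.

A. Easwaran. 2013. Demand-based scheduling of mixed-criticality sporadic tasks on one processor. In *RTSS*. arXiv:2003.05444.

P. Ekberg and W. Yi. 2012. Bounding and shaping the demand of mixed-criticality sporadic tasks. In *ECRTS*.

P. Ekberg and W. Yi. 2014. Bounding and shaping the demand of generalized mixed-criticality sporadic task systems. *Real-Time Systems* 50.

P. Ekberg and W. Yi. 2015. Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. In *ECRTS*.

X. Gu and A. Easwaran. 2017. Efficient schedulability test for dynamic-priority scheduling of mixed-criticality real-time systems. *ACM Transactions on Embedded Computing Systems*. arXiv:2003.05160.

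H. Hulett, T. G. Will, and G. J. Woeginger. 2008. Multigraph realizations of degree sequences: Maximization is easy, minimization is hard. *Operations Research Letters* 36.

S. Picard, A. Paolillo, G. Geeraerts, and J. Goossens. 2024. Exact schedulability test for sporadic mixed-criticality real-time systems using antichains and oracles. In *RTNS*. arXiv:2410.18308.

S. Vestal. 2007. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. In *RTSS*.
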